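# The quadratic cost of minimizing empirical risk in group-realizable multi-group learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) is known to give fast rates in multi-group learning when the labels come from a concept that matches a hypothesis at every point of each group. Under the original group-realizability assumption, which requires a match only almost surely, it is shown that no class of classifiers gives ERM this guarantee. The worst-case sample complexity of ERM over the best possible class is determined up to constant factors, and it is quadratic in the inverse error rate. The sample complexity of unrestricted learners is also determined: it is nearly linear, and it must grow with the VC dimension of the groups even when there are only two hypotheses.

## 1 Introduction

*Multi-group learning* (Rothblum and Yona, 2021) asks for one classifier that is accurate on each of many overlapping subpopulations. A problem is specified by a family of groups $\mathcal G\subseteq 2^{\mathcal X}$, a hypothesis class $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$, and a distribution $D$ on $\mathcal X\times\{-1,1\}$ with input marginal $P$. A classifier $f$ is judged by its conditional error rates
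$$\operatorname{err}(f\mid g):=\Pr_{(x,y)\sim D}[f(x)\ne y\mid x\in g],\qquad g\in\mathcal G .$$

*Group-realizability* (Tosh and Hsu, 2022) says that each group has a hypothesis with conditional error rate zero. For finite $\mathcal G$, an ensemble method then reaches error rate $\epsilon$ on all groups with roughly $1/\epsilon$ examples.

Ardeshir, Deng, Hsu, and Liu (2026) obtained a fast rate for infinite $\mathcal G$ without aggregation or regularization. They use ERM over the class $\mathcal C_{\mathcal G,\mathcal H}$ of functions that coincide with some hypothesis on each group. If all groups have mass at least $\gamma$, then at constant confidence every empirical risk minimizer succeeds with
$$O\left(\frac{(d_{\mathcal H}+d_{\mathcal G})\log(1/\gamma\epsilon)}{\gamma\epsilon}\right)\tag{1}$$
examples, where $d_{\mathcal H}$ and $d_{\mathcal G}$ are the VC dimensions. The $d_{\mathcal G}$ term disappears if the classifier is evaluated on a single group that is unknown to the learner but fixed in advance.

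Their introduction states group-realizability as above. Their formal definition, under which the theorem is proved, is stronger: the labels must come from a member of $\mathcal C_{\mathcal G,\mathcal H}$. We call this *concept-realizability*. The two assumptions coincide when $\mathcal G=\{\mathcal X\}$. In general, one might expect that enlarging $\mathcal C_{\mathcal G,\mathcal H}$ would recover (1) under the original assumption.

In this work, we show that no replacement for $\mathcal C_{\mathcal G,\mathcal H}$ does so. Even if the class is tailored to $\mathcal G$, $\mathcal H$, the accuracy, and the sample size, the worst-case sample complexity of ERM under group-realizability is of order
$$n_{\rm erm}:=\frac{d_{\mathcal H}\log(1/\epsilon)+d_{\mathcal G}\log(1/\gamma\epsilon)}{(\gamma\epsilon)^2}.\tag{2}$$
Up to logarithms, this many examples already suffice for *agnostic* multi-group learning (Okoroafor, 2026). The quadratic dependence appears with two hypotheses, groups of VC dimension two, and finitely supported distributions (Sections 3 and 4).

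Other learners avoid this loss. In Section 5, we show that the optimal worst-case sample complexity under group-realizability is of order
$$n_{\rm opt}:=\frac{d_{\mathcal H}+d_{\mathcal G}\log(1/\gamma\epsilon)}{\gamma\epsilon}.\tag{3}$$
The entire $d_{\mathcal G}$ term is necessary even when $|\mathcal H|=2$. Moreover, no learner has a guarantee independent of $\mathcal G$, even for a single group fixed in advance.

### Relation to prior works

Bergam, Deng, and Hsu (2026a,b) show that a simultaneous guarantee for all groups can cost a logarithmic factor. Under concept-realizability, their second paper shows that the dependence on $d_{\mathcal G}$ in (1) can be traded for one more logarithm. Theorem 9 rules out such a trade under group-realizability.

The March 2026 version of their first paper uses the almost-sure definition and states an upper bound comparable to (3). We give a separate proof of that rate from standard tools. That version also states an expected error bound of $d_{\mathcal H}/n$ for each fixed group, which the example in Section 5 shows cannot hold for general non-atomic distributions.

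Sun et al. (2026) study fast rates under noise conditions, and give a lower bound for ERM applied separately to each region of constant group membership. Our lower bound covers all classes. It is closest in spirit to the failure of ERM for partial concept classes (Alon et al., 2021), where the outputs of a learner can be forced to have infinite VC dimension. That obstruction is insufficient here, since $\mathcal C_{\mathcal G,\mathcal H}$ can have infinite VC dimension and still work. We must force the complexity to appear *inside one group*.

We borrow several techniques. The use of Ramsey's theorem to make a learner's outputs homogeneous follows Alon et al. (2019). Coupon-collector lower bounds for consistent learners appear in Auer and Ortner (2007). Lemma 8 adapts the random construction of Eisenstat and Angluin (2007) for unions of concepts. The exchange argument in Section 3 is based on the Prepend algorithm of Tosh and Hsu (2022).

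## 2 Setting

Throughout, $d_{\mathcal G}$ and $d_{\mathcal H}$ are positive integers bounding the VC dimensions of $\mathcal G$ and $\mathcal H$. We write $\mathcal S(\mathcal F,z)$ for the largest number of behaviors of a class $\mathcal F$ on $z$ points. For VC dimension at most $d$, Sauer's lemma gives $\mathcal S(\mathcal F,z)\le\binom{z}{\le d}\le(e+ez/d)^d$. Logarithms are natural unless marked otherwise, and the usual measurability conventions apply.

**Definition 1.** A distribution $D$ is *group-realizable* if every $g\in\mathcal G$ has an $h_g\in\mathcal H$ with $\Pr_D[x\in g,\ h_g(x)\ne y]=0$. Let $\mathcal D_\gamma$ be the set of group-realizable distributions with $P(g)\ge\gamma$ for all $g\in\mathcal G$.

**Definition 2.** Let $f$ be the output of a possibly randomized learner on $n\ge1$ i.i.d. examples.

- The learner succeeds *for each group* if $\Pr[\operatorname{err}(f\mid g)\le\epsilon]\ge1-\delta$ for every $D\in\mathcal D_\gamma$ and $g\in\mathcal G$.
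- It succeeds *for all groups* if $\Pr[\forall g\in\mathcal G:\operatorname{err}(f\mid g)\le\epsilon]\ge1-\delta$ for every $D\in\mathcal D_\gamma$.

*ERM over a nonempty class $\mathcal F$* succeeds in either sense if, with probability at least $1-\delta$, the error bound holds for every $f\in\mathcal F$ that minimizes the number of training mistakes.

These are the two forms of guarantee in Theorem 4 of Ardeshir et al. (2026). We allow $\mathcal F$ to depend on $\mathcal G,\mathcal H,\gamma,\epsilon,\delta$, and $n$, but not on $D$ or the sample.

It is easy to see that $\mathcal F=\mathcal C_{\mathcal G,\mathcal H}$ can be too small.

**Proposition 3.** *There are $\mathcal G$, $\mathcal H$, and a group-realizable distribution for which every member of $\mathcal C_{\mathcal G,\mathcal H}$ has conditional error rate one on a group of mass $1/2$.*

*Proof.* Take the rows and columns of $\{1,2\}^2$ as groups and the two constants as hypotheses. Then $\mathcal C_{\mathcal G,\mathcal H}=\mathcal H$. The uniform distribution on $((1,1),1)$ and $((2,2),-1)$ is group-realizable, because each group contains exactly one of the two inputs. Each constant misclassifies one of them. ∎

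## 3 Sample complexity of empirical risk minimization

From now on, $0<\gamma\le1/4$ and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le 1/100$ is a sufficiently small absolute constant. The symbols $c_0$ and $C_0$ denote positive absolute constants.

**Theorem 4.** *Let $d_{\mathcal H}\ge1$ and $d_{\mathcal G}\ge4$.*

1. *There is a pair $(\mathcal G,\mathcal H)$ on a countable domain such that, for every class $\mathcal F$, ERM over $\mathcal F$ needs $n\ge c_0n_{\rm erm}$ to succeed for each group with $\delta=1/100$. This holds even if only finitely supported distributions are considered.*
2. *For every pair $(\mathcal G,\mathcal H)$, there is a class $\mathcal F$ over which ERM succeeds for all groups whenever $n\ge C_0\big(n_{\rm erm}+\log(1/\delta)/(\gamma\epsilon)\big)$.*

The lower bound concerns the weaker guarantee and the upper bound concerns the stronger one, so the theorem settles both. For fixed $\gamma$ and fixed dimensions, the best error rate available to ERM is of order $\sqrt{\log(n)/n}$.

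We prove the second part here, using two published results.

**Lemma 5.**

1. *(Vapnik and Chervonenkis; see Ardeshir et al., 2026, Lemma 5.) Let $\mathcal L$ be a class of $\{0,1\}$-valued functions, and let $Q_N$ be the empirical distribution of $N$ independent draws from $Q$. With probability at least $1-\delta$, every $\ell\in\mathcal L$ satisfies*
$$Q\ell\le2Q_N\ell+\frac4N\log\frac{4\mathcal S(\mathcal L,2N)}{\delta}.$$
2. *(Haussler, 1995.) For every $P$ and $\eta\in(0,1)$, there is $\mathcal G_0\subseteq\mathcal G$ of size at most $e(d_{\mathcal G}+1)(2e/\eta)^{d_{\mathcal G}}$ such that every $g\in\mathcal G$ has some $g_0\in\mathcal G_0$ with $P(g\triangle g_0)\le\eta$.*

*Proof of Theorem 4, part 2.* Set $K=\lceil16/(\gamma\epsilon)\rceil$. Let $\mathcal F$ consist of the decision lists with $K$ rules $(g_i,h_i)\in\mathcal G\times\mathcal H$. Such a list predicts $h_i(x)$ for the first $i$ with $x\in g_i$, and predicts $1$ if there is none.

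Take $\mathcal G_0$ from Lemma 5 with $\eta=\gamma\epsilon/4$. If $\operatorname{err}(f\mid g_0)\le\epsilon/2$ and $P(g\triangle g_0)\le\eta$, then the mass of errors in $g$ is at most $(\epsilon/2)(P(g)+\eta)+\eta\le\epsilon P(g)$. It therefore suffices to obtain error rate $\epsilon/2$ on $\mathcal G_0$. Fix $g\in\mathcal G_0$ and put $\delta'=\delta/(2|\mathcal G_0|)$.

Let $f$ be any empirical risk minimizer. One of its rules is the first applicable rule for at most $n/K$ training examples. Delete that rule and put $(g,h_g)$ at the front. Almost surely, this removes all training mistakes in $g$, and it creates at most $n/K$ mistakes elsewhere. By minimality, $f$ makes at most $n/K$ training mistakes in $g$.

Except with probability $e^{-\gamma n/8}\le\delta'$, the number $N$ of examples in $g$ is at least $\gamma n/2$. In that case, the empirical conditional error rate of $f$ is at most $\epsilon/8$. Apply Lemma 5 conditionally on $N$. Except with a further probability $\delta'$, all minimizers satisfy
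$$\operatorname{err}(f\mid g)\le\frac\epsilon4+\frac4N\log\frac{4\mathcal S(\mathcal F,2N)}{\delta'}.\tag{4}$$

To count behaviors on $z$ points, first fix the behaviors of the $K$ groups. Rule $i$ then handles a known set of $z_i$ points, with $\sum_i z_i\le z$. Sauer's lemma and concavity of the logarithm give
$$\log\mathcal S(\mathcal F,z)\le Kd_{\mathcal G}\log\Big(e+\frac{ez}{d_{\mathcal G}}\Big)+Kd_{\mathcal H}\log\Big(e+\frac{ez}{Kd_{\mathcal H}}\Big).$$
Thus (4) is at most $\epsilon/2$ once $N$ exceeds a sufficiently large constant times
$$\frac{Kd_{\mathcal G}\log(K/\epsilon)+Kd_{\mathcal H}\log(1/\epsilon)+\log(1/\delta')}{\epsilon}.$$
The assumed sample size ensures this. A union bound over $\mathcal G_0$ completes the proof. ∎

## 4 The lower bound for every class

**Overview of the construction.** We build a domain with two kinds of groups, called rows and columns. A group-realizable distribution can prescribe labels on about $1/(\gamma\epsilon)$ rows at once, provided its support meets each column at most once. The learner cannot tell which point of an unsampled column is in the support. It must therefore fit most of these rows across such a column, which makes $\mathcal F$ rich on that column. We then move the distribution onto the column, where ERM overfits.

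**Notation.** A *base* consists of:

- a countable set $U$;
- a countable family $\mathcal A\subseteq2^U$ containing $\emptyset$ and $U$;
- a class $\mathcal B\subseteq\{-1,1\}^U$ containing both constants.

A *task* is a triple $\tau=(T,\sigma,\pi)$. Here $T\subseteq U$ is finite and nonempty, $\sigma\colon T\to\{-1,1\}$, and $\pi$ is a finite collection of pairwise disjoint members of $\mathcal A$ covering $T$. For each $A\in\pi$, we require that $\sigma$ agree on $T\cap A$ with some member of $\mathcal B$. We call the members of $\pi$ the *pieces* of $\tau$.

**Construction.** Let $J$ be the countable set of finitely supported maps from tasks to nonnegative integers. For $A\in\mathcal A$ and $j\in J$, define the equivalence class
$$[j]_A:=\{j'\in J:\ j'(\tau)=j(\tau)\text{ whenever $A$ is not a piece of }\tau\}.$$

1. The domain is $\mathcal X=(U\times J)\cup\{a,b\}$, where $a$ and $b$ are two new points.
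2. The groups are the *rows* $\{a\}\cup(A\times[j]_A)$, the *columns* $\{a\}\cup(U\times\{j\})$, and $\{b\}$. Taking $A=\emptyset$ shows that $\{a\}$ is a group.
3. Each $\psi\in\mathcal B$ gives a hypothesis $h$ with $h(u,j)=\psi(u)$ and $h(a)=h(b)=1$.

Clearly $\operatorname{VC}(\mathcal H)=\operatorname{VC}(\mathcal B)$. We claim that
$$\operatorname{VC}(\mathcal G)\le\max\{2,\operatorname{VC}(\mathcal A)\}.\tag{5}$$

Let $Z$ be shattered, with $|Z|\ge3$. Some group contains $Z$, so $b\notin Z$. Every group with at least two points contains $a$, so $a\notin Z$.

Suppose $Z$ contains $(u,j)$ and $(u',j')$ with $j(\tau)\ne j'(\tau)$ for some $\tau$. A group containing both points must be a row $\{a\}\cup(A\times[j]_A)$, where $A$ is a piece of $\tau$ containing $u$. Pieces are disjoint, so there is at most one such group. Shattering requires at least two. Hence $Z$ lies in one set $U\times\{j\}$. On this set every group cuts out a copy of a member of $\mathcal A$, which proves (5).

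**One column inherits all tasks.** In the rest of this section, $\delta=1/100$ and
$$K:=16\lfloor1/(1600\gamma\epsilon)\rfloor .$$

**Lemma 6.** *Suppose a learner with outputs in $\mathcal F$ succeeds for each group, at some sample size $n$, on all finitely supported distributions in $\mathcal D_\gamma$. Fix a finite $V\subseteq U$, and let*
$$\mathcal F_j:=\{f(\cdot,j)|_V:\ f\in\mathcal F,\ f(a)=f(b)=1\}.$$
*Then there is $j\in J$ with the following property. For every task $(T,\sigma,\pi)$ with $T\subseteq V$ and $|\pi|\le K$, some member of $\mathcal F_j$ disagrees with $\sigma$ on at most $|T|/10$ points of $T$.*

*Proof.* Only finitely many pairs $(T,\sigma)$ are involved. Choose one task with at most $K$ pieces for each pair, and call these tasks $\tau_1,\dots,\tau_p$. Color each $j$ supported on these $p$ coordinates by $\mathcal F_j$. There are finitely many colors.

The product Ramsey theorem says that a finite coloring of $\mathbb N^p$ has monochromatic products of $p$ sets of any prescribed finite size (Graham et al., 1990). Take such a product with sides of size $N=100n$, and fix any $j$ in it.

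Consider one chosen task $\tau=(T,\sigma,\pi)$. Let $j_1,\dots,j_N$ be the elements of the product that agree with $j$ off coordinate $\tau$. Draw $u_1,\dots,u_N$ independently and uniformly from $T$. Define $D$ by placing

- mass $\gamma$ on $(a,1)$;
- mass $1/2-\gamma$ on $(b,1)$;
- mass $1/(2N)$ on $((u_l,j_l),\sigma(u_l))$ for each $l\in[N]$.

Every group has mass at least $\gamma$. A row whose set $A$ is a piece of $\tau$ is realizable, by the definition of a task. Every other group contains at most one of the points $(u_l,j_l)$, so it is realized by a hypothesis coming from a constant in $\mathcal B$. Thus $D\in\mathcal D_\gamma$.

Let $f$ be the learner's output, and let $R$ be the fraction of the $N$ points that it misclassifies. For $A\in\pi$, let $w_A$ be the fraction of indices $l$ with $u_l\in A$, so that $\sum_Aw_A=1$. The corresponding points lie in the row $\{a\}\cup(A\times[j]_A)$, which has mass $\gamma+w_A/2$. Given $D$, their contribution to $R$ is at most $2\epsilon(\gamma+w_A/2)$ with probability at least $1-\delta$. It is always at most $w_A$. Therefore
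$$\mathbb ER\le2K\gamma\epsilon+\epsilon+\delta\le0.04 .$$

Now let $R'$ be the fraction of *all* pairs $(u,l)\in T\times[N]$ with $f(u,j_l)\ne\sigma(u)$. Given the sample and the learner's randomness, $u_l$ is still uniform on $T$ for every unsampled $l$. At most $n$ indices are sampled, so
$$\mathbb ER'\le\mathbb ER+n/N\le0.05 .$$

Since $\{a\}$ and $\{b\}$ are groups, $f(a)=f(b)=1$ except with probability $0.02$. The sum of $R'$ and the indicator of this exception thus has mean at most $0.07$. Hence some outcome has both $f(a)=f(b)=1$ and $R'\le0.07$. For some $l$, the function $f(\cdot,j_l)|_V$ then has the required accuracy, and it belongs to $\mathcal F_{j_l}=\mathcal F_j$. ∎

If ERM over $\mathcal F$ succeeds, then any rule that selects a minimizer satisfies the hypothesis of Lemma 6. We apply the lemma to two bases, one for each term of (2).

**The hypothesis term.** Let $U=\mathbb N$, let $\mathcal A$ consist of all intervals, and let $\mathcal B$ consist of the functions with at most $d_{\mathcal H}-1$ sign changes. Then $\operatorname{VC}(\mathcal H)=d_{\mathcal H}$ and $\operatorname{VC}(\mathcal G)\le2$.

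Put $m=Kd_{\mathcal H}$ and $v=m/16$. Every $m$-subset of $U$ with alternating labels gives a task with $K$ pieces, each containing $d_{\mathcal H}$ consecutive points of the subset. The next lemma turns approximate fits of these labels into exact sparse patterns.

**Lemma 7.** *For every $L\ge1$ there is $M$ such that the following holds. Suppose that, for each $m$-subset $T\subseteq[M]$, a function $f_T\colon[M]\to\{-1,1\}$ disagrees with an alternating labeling of $T$ on at most $m/4$ points. Then there are a sign $y$ and disjoint $L$-subsets $Z_1,\dots,Z_v$ of $[M]$, with union $Z$, that have this property: for every $Q\subseteq Z$ meeting each $Z_s$ at most once, some $f_T$ equals $-y$ on $Q$ and $y$ on $Z\setminus Q$.*

*Proof.* Color each set $T=\{u_1<\dots<u_m\}$ by $(f_T(u_i))_{i=1}^m$. Color each set $T'=\{u_0<\dots<u_m\}$ by $(f_{T'\setminus\{u_i\}}(u_i))_{i=0}^m$. For large $M$, two applications of Ramsey's theorem give a set $W$ of size $m(L+1)$ on which both colorings are constant. So there are signs $\alpha_1,\dots,\alpha_m$ and $\beta_0,\dots,\beta_m$ such that, for every $m$-subset $T\subseteq W$:

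- $f_T$ equals $\alpha_i$ at the $i$th point of $T$;
- $f_T$ equals $\beta_i$ at each point of $W\setminus T$ that has exactly $i$ points of $T$ below it.

At least $m/4$ of the $m/2$ even indices $i\in[m]$ satisfy $\alpha_{i-1}\ne\alpha_i$. At least $m/8\ge v+1$ of these share the same value $\beta_i=y$. Select such indices $i_0<\dots<i_v$. For $s\in[v]$, choose $p_s\in\{i_s-1,i_s\}$ with $\alpha_{p_s}=-y$. Since the selected indices are even, $p_s>i_{s-1}$.

Allocate points of $W$ from left to right as follows.

1. Take $i_0$ initial points.
2. For each stage $s=1,\dots,v$, take $L+1$ consecutive blocks of $i_s-i_{s-1}$ points each. Mark the $(p_s-i_{s-1})$th point of each block.
3. Take $m-i_v$ final points.

This uses at most $m(L+1)$ points. Let $Z_s$ consist of the marked points in the first $L$ blocks of stage $s$.

Given $Q$, form $T$ from the initial points, the final points, and one block per stage. At stage $s$, use the block that meets $Q$, or the last block if none does. A point of $Q\cap Z_s$ is then the $p_s$th point of $T$, so it receives label $-y$. Every other point of $Z_s$ lies outside $T$ and has $i_{s-1}$ or $i_s$ points of $T$ below it, so it receives label $y$. ∎

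Suppose ERM over $\mathcal F$ succeeds with $n$ examples. Take $L=\lfloor1/(8\epsilon)\rfloor$, apply Lemma 6 with $V=[M]$, and apply Lemma 7 to $\mathcal F_j$. Define a distribution with mass $\gamma$ on $(a,1)$, mass $\gamma$ spread uniformly over $Z\times\{j\}$ with label $y$, and the remaining mass on $(b,1)$. A single hypothesis realizes this distribution, and it belongs to $\mathcal D_\gamma$.

Assume $n\le vL\log(L)/(20\gamma)$. By Markov's inequality, a given set $Z_s\times\{j\}$ receives more than $\frac12L\log L$ examples with probability at most $1/10$. By the coupon-collector bound, $\lfloor\frac12L\log L\rfloor$ uniform draws cover $L$ points with probability at most $1/10$, provided $\epsilon_0$ is small enough. So each of these sets is fully sampled with probability at most $1/5$. By Markov's inequality again, with probability at least $3/5$, at least half of them contain an unsampled point.

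On this event, let $Q$ contain one unsampled point from each such set. Lemma 7 gives a member of $\mathcal F$ with no training mistakes whose conditional error rate on column $j$ is at least
$$\frac{(v/2)\cdot\gamma/(vL)}{2\gamma}=\frac1{4L}>\epsilon .$$
This contradicts success. Therefore
$$n>\frac{vL\log L}{20\gamma}=\Omega\left(\frac{d_{\mathcal H}\log(1/\epsilon)}{(\gamma\epsilon)^2}\right).\tag{6}$$

**The group term.** Put $q=K/2$ and $s=\lfloor\log_2(q)/17\rfloor$. For small enough $\epsilon_0$, we have $s\ge1$.

**Lemma 8.** *There is a family $\mathcal E$ of $s$-subsets of $[qs]$ such that distinct members share at most two points, and every subset of $[qs]$ of size at least $qs/16$ contains a member.*

*Proof.* Write $r=qs$, and draw $r\,32^s$ independent uniform $s$-subsets. A fixed set of size at least $r/16$ contains a given draw with probability at least $(1/16-s/r)^s\ge32^{-s}$. So the second property fails with probability at most $2^re^{-r}<1/2$.

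Two draws share at least three points with probability at most $s^6/r^3$. So the first property fails with probability at most $2^{10s}s^6/r\le2^{16s}/r\le1/2$. ∎

Let $t=\lfloor(d_{\mathcal G}-1)/3\rfloor$ and $U=[t]\times[qs]$, and now write $m=|U|$. Let $\mathcal B$ contain only the two constants. Let $\mathcal A$ consist of $U$ and all sets $\bigcup_{i=1}^t(\{i\}\times E_i)$ with $E_i\in\mathcal E\cup\{\emptyset\}$.

Shattering four points requires two distinct sets with three common points. Hence $\mathcal E\cup\{\emptyset\}$ has VC dimension at most three. Adding the single set $U$ to a family increases its VC dimension by at most one. By (5), $\operatorname{VC}(\mathcal G)\le3t+1\le d_{\mathcal G}$.

Consider any $\sigma\colon U\to\{-1,1\}$. In each of the $t$ copies of $[qs]$, greedily remove disjoint members of $\mathcal E$ on which $\sigma$ is constant. At most $q$ sets are removed per copy, and fewer than $qs/16$ points of each label remain there. For each $l\le q$, unite the $l$th positive sets from all copies that have one. Do the same for the negative sets. This gives at most $K$ disjoint members of $\mathcal A$, each with a constant label. They are the pieces of a task whose set $T$ omits at most $m/8$ points of $U$.

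Suppose ERM over $\mathcal F$ succeeds, and apply Lemma 6 with $V=U$. Every $\sigma$ is within Hamming distance $m/8+m/10<m/4$ of $\mathcal F_j$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements. Consequently
$$|\mathcal F_j|\ge e^{m/8}>(100e)^{m/100}\ge\binom m{\le m/100}.$$
By Sauer's lemma, $\mathcal F_j$ shatters a set $Z$ with $|Z|>m/100$.

Put mass $\gamma$ on $(a,1)$, spread mass $4\gamma\epsilon$ uniformly over $Z\times\{j\}$ with label $1$, and put the rest on $(b,1)$. This distribution is in $\mathcal D_\gamma$. If $n\le|Z|/(16\gamma\epsilon)$, then by Markov's inequality, with probability at least $1/2$, at most half of $Z\times\{j\}$ is sampled.

On that event, some member of $\mathcal F$ fits the sample and mislabels every unsampled point of $Z\times\{j\}$. Its conditional error rate on column $j$ is at least $2\epsilon/(1+4\epsilon)>\epsilon$. Hence
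$$n>\frac{tqs}{1600\gamma\epsilon}=\Omega\left(\frac{d_{\mathcal G}\log(1/\gamma\epsilon)}{(\gamma\epsilon)^2}\right).\tag{7}$$

Choosing the base that gives the larger of (6) and (7) proves part 1 of Theorem 4. ∎

**Implications.** The first base does not depend on $\epsilon$. Suppose one class $\mathcal F$ worked for all $\epsilon$ at $\gamma=1/4$, with whatever sample sizes. Applying Lemma 6 at smaller and smaller accuracy parameters would make $v$ arbitrarily large. The argument for (6) would then rule out every sample size at accuracy $\epsilon_0$. Thus, already for $|\mathcal H|=2$ and $\operatorname{VC}(\mathcal G)\le2$, *ERM over a fixed class is not a multi-group learner at any rate*.

For the second base, the possible outputs of *any* successful learner shatter $\Omega(d_{\mathcal G}\log(1/\gamma\epsilon)/(\gamma\epsilon))$ points within a single group. This is of the same order as the sample size (3). In contrast, $\mathcal C_{\mathcal G,\mathcal H}$ shatters at most $d_{\mathcal H}$ points in a group, which is the property behind (1).

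Finally, the bad classifiers above make no training mistakes. The lower bound therefore also applies to minimizing a reweighted empirical risk or the worst empirical error rate over groups.

## 5 Unrestricted learning under group-realizability

We now allow arbitrary learners.

**Theorem 9.** *Let $d_{\mathcal H}\ge1$ and $d_{\mathcal G}\ge3$.*

1. *There is a pair $(\mathcal G,\mathcal H)$ with $|\mathcal H|=2$ for which, at $\delta=1/100$, every learner needs $n\ge c_0d_{\mathcal G}/(\gamma\epsilon)$ to succeed for each group, and $n\ge c_0d_{\mathcal G}\log(1/\gamma\epsilon)/(\gamma\epsilon)$ to succeed for all groups.*
2. *For every pair $(\mathcal G,\mathcal H)$, some learner succeeds for all groups whenever $n\ge C_0\big(n_{\rm opt}+\log(1/\delta)/(\gamma\epsilon)\big)$.*

The classical lower bound $\Omega((d_{\mathcal H}-1)/\epsilon)$ for realizable learning (Ehrenfeucht et al., 1989), applied inside a single group of mass $\gamma$, supplies the remaining term of (3).

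*Proof of part 1.* Let $\mathcal X=[0,1]^2\cup\{a,b\}$ and $t=\lfloor(d_{\mathcal G}-1)/2\rfloor$. The two hypotheses are constant on the square and equal to $1$ on $a$ and $b$. A *line* is a full horizontal or vertical segment of the square. The groups are $\{b\}$ and the sets consisting of $a$ and at most $t$ parallel lines.

As before, a shattered set of size at least three avoids $a$ and $b$. On the square, each orientation gives a family of VC dimension $t$. Since $2\binom{2t+2}{\le t}<2^{2t+2}$, we have $\operatorname{VC}(\mathcal G)\le2t+1\le d_{\mathcal G}$.

Set $q=\lfloor t/(32\gamma\epsilon)\rfloor$. Choose $q$ lines independently, with uniform orientations and positions. Spread mass $1/(2q)$ uniformly on each, with label $1$ for horizontal lines and $-1$ for vertical lines. Put mass $\gamma$ on $(a,1)$ and mass $1/2-\gamma$ on $(b,1)$. Crossings have probability zero, so this distribution is in $\mathcal D_\gamma$. The lines are almost surely distinct.

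Let $e_i$ be the fraction of line $i$ that the output $f$ misclassifies. Condition on the sample, the indices of the lines that generated it, and the learner's randomness. The unsampled lines are still independent with their original distribution. By Fubini's theorem, their values $e_i$ are independent with mean
$$\tfrac12\operatorname{area}\{f=-1\}+\tfrac12\operatorname{area}\{f=1\}=\tfrac12 .$$

A group formed from at most $t$ of the chosen lines has mass at most $\gamma+\rho$, where $\rho=t/(2q)\ge16\gamma\epsilon$. Call it *bad* if its values $e_i$ sum to at least $t/8$. The conditional error rate on a bad group is at least
$$\frac{\rho/8}{\gamma+\rho}\ge\frac{2\epsilon}{1+16\epsilon}>\epsilon .$$

For the first bound, suppose $n\le q/2$. Each line is unsampled with probability at least $3/4$. The average of $e_1,\dots,e_t$ therefore has mean at least $3/8$, so it is at least $1/4$ with probability at least $1/6$. Split the first $t$ lines by orientation into two groups, which do not depend on the sample. On the event just described, one of them is bad. By averaging, the learner fails with probability at least $1/12$ for some fixed distribution and some fixed group.

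For the second bound, suppose $n\le(q/2)\log(q/t)$. The number $Y$ of unsampled lines satisfies
$$\mathbb EY\ge qe^{-n/q}\ge\sqrt{qt}\ge100t$$
when $\epsilon_0$ is small enough. The indicators summed in $Y$ are pairwise negatively correlated, so $\operatorname{Var}Y\le\mathbb EY$. By Chebyshev's inequality, $Y\ge50t$ except with probability $0.04$.

Under the conditioning above, each unsampled line independently has $e_i\ge1/4$ with probability at least $1/3$. By Chebyshev's inequality again, at least $2t$ out of $50t$ such lines do so, except with probability $0.06$. Some $t$ of these are parallel, and they form a bad group. Hence the learner fails with probability at least $0.9$ for some fixed distribution. ∎

*Proof of part 2.* We combine an empirical cover of $\mathcal G$ with the train-then-aggregate approach of Tosh and Hsu (2022). The aggregation is the specialist version of Weighted Majority (Blum, 1997); see also Okoroafor (2026). Use three independent samples of size $N=\lfloor n/3\rfloor$, and write
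$$\Lambda=d_{\mathcal H}+d_{\mathcal G}\log(e+eN/d_{\mathcal G})+\log(1/\delta).$$
Each of the four probabilistic estimates below is taken to fail with probability at most $\delta/4$.

Let $\mathcal G_0$ contain one group for each behavior of $\mathcal G$ on the first sample, so that $\log|\mathcal G_0|\le\Lambda$. Apply Lemma 5 to symmetric differences of groups. It shows that every group differs from its representative by mass $O(\Lambda/N)$.

For each $g\in\mathcal G_0$, set both the labels and the hypotheses to $1$ outside $g$. This gives a realizable problem of VC dimension at most $d_{\mathcal H}$. For such a problem, the learner of Hanneke (2016) has error $O((d_{\mathcal H}+\log(1/\delta'))/N)$ with probability at least $1-\delta'$. Running it on the second sample and taking a union bound gives classifiers $f_g$ with
$$\Pr[x\in g,\ f_g(x)\ne y]=O(\Lambda/N)\qquad\text{for all }g\in\mathcal G_0 .$$

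Give each $g\in\mathcal G_0$ weight one, and process the third sample in order. Before example $i$, let $\phi_i(x)$ be the weighted majority of the values $f_g(x)$ over the groups containing $x$, with ties going to $1$. When $\phi_i$ errs on example $i$, update the groups containing that example. Multiply the weight of $g$ by $3/2$ if $f_g$ is correct, and by $1/2$ otherwise. The total weight never increases.

Let $M_g$ and $M'_g$ count the mistakes in $g$ on this sample made by the sequence $(\phi_i)$ and by $f_g$, respectively. The final weight of $g$ shows that
$$(3/2)^{M_g}\,3^{-M'_g}\le|\mathcal G_0| .$$
Chernoff and union bounds give $M'_g=O(\Lambda)$, and hence $M_g=O(\Lambda)$, for all $g\in\mathcal G_0$.

Put $p_{i,g}=\Pr_{(x,y)\sim D}[x\in g,\ \phi_i(x)\ne y]$. A Bernoulli variable $\xi$ with mean $p$ satisfies $\mathbb Ee^{p/2-\xi}\le1$. Successive conditioning therefore gives $\mathbb E\exp(\frac12\sum_ip_{i,g}-M_g)\le1$. By Markov's inequality and a union bound, $\sum_ip_{i,g}=O(\Lambda)$ for all $g\in\mathcal G_0$.

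Output the majority vote of $\phi_1,\dots,\phi_N$. Its errors in $g\in\mathcal G_0$ have mass at most $(2/N)\sum_ip_{i,g}=O(\Lambda/N)$. The cover extends this bound to all of $\mathcal G$, and the assumed sample size makes it at most $\gamma\epsilon$. ∎

## 6 Discussion and future directions

Under concept-realizability, one class can fit every admissible distribution while remaining simple on each group. Under group-realizability, a class that fits the admissible distributions even approximately can be forced to be complex on some group. The resulting cost to ERM is a factor of $1/(\gamma\epsilon)$ over the optimal sample complexity, with a further $\log(1/\epsilon)$ on the hypothesis term.

Theorem 4, like the guarantee (1), concerns all empirical risk minimizers. Some restriction on tie-breaking is needed for any such lower bound, since every consistent learner selects a minimizer from the class of all functions. We do not know whether a fixed, data-independent regularizer can always restore the fast rate.

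The example in Theorem 9 uses non-atomic distributions, whereas Theorem 4 needs only finite supports but relies on very large Ramsey-type domains. It would be interesting to determine the smallest domains on which the full bound (2) holds.
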